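# The exact worst-case rate of policy iteration for discrete-time stochastic systems with multiplicative noise

Claude

*Autonomous unpublished manuscript*

**Abstract-** Policy iteration (PI), and the primal-dual algorithm equivalent to it, solve the stochastic linear quadratic regulator (SLQR) problem at a quadratic rate, but the known constants depend on the plant. This paper determines exactly what one step of PI can guarantee. Let $\eta$ be the largest fraction of the cost of a stabilizing gain that is in excess of the optimal cost, over all initial states. Consider a stabilizable and exactly observable system with $n$ states and any number of inputs and multiplicative noises. We prove that one step with exact policy evaluation reduces $\eta$ to at most
$$\eta\,\tanh^2\big((2n-1)\operatorname{artanh}\sqrt\eta\big).$$
Single-input examples show that this function is the exact worst case for every $n$ and every $\eta\in(0,1)$. Hence the best plant-independent constant of quadratic convergence for $\eta$ is $(2n-1)^2$, and multiplicative noise does not enlarge it. We also derive a stopping rule whose threshold depends only on $n$, and show that this threshold is optimal up to a factor of order $\ln^2 n$.

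## 1 Introduction

PI for the linear quadratic regulator goes back to Kleinman [10] and Hewer [7]. It is Newton's method for the algebraic Riccati equation, and it converges from every stabilizing gain. Damm and Hinrichsen [2] extended the Newton theory to the generalized Riccati equations of stochastic control. The iteration has gained new importance in reinforcement learning, because it can be carried out on Q-functions. Lee and Hu [12] derived it from a primal-dual formulation, and Jiang and Zhang [9] developed that formulation for systems with multiplicative noise. In [9, Theorem 3] the primal-dual algorithm is identified with off-line PI, and in [9, Remark 3] the value matrices are stated to satisfy
$$\|P^{(i+1)}-P^{(i)}\|\le C\|P^{(i)}-P^{(i-1)}\|^2 \tag{1}$$
with an unspecified constant $C$.

Several quantitative estimates are available for noise-free systems. Fazel et al. [4] obtained a global linear rate. Krauth, Tu and Recht [11] obtained one in an order-relative metric, close to the one used below. Recently, Rodríguez, Sosa and Becerril [14] gave an explicit quadratic constant and an explicit region of quadratic convergence. All these estimates involve the plant, through its weights, its Riccati solution or its closed-loop Lyapunov operator. A learner usually does not know these quantities. Cubic convergence can be obtained with two evaluations per step [6], but that is a different iteration.

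This paper asks how far (1) can be improved for PI itself. Since $C$ changes when the cost is rescaled, the question has to be posed for relative errors. It then has an exact answer. To the best of our knowledge, the answer is new even without noise.

The contributions are the following. They concern exact policy evaluation under stabilizability and exact observability.

1. We bound the relative error after one step by an explicit function of the eigenvalues of the current relative error (Theorem 1). The bound needs no smallness assumption and contains no system parameter.
2. We construct single-input systems that approach this bound for every dimension, every prescribed spectrum and every iteration index (Theorems 3 and 4). This gives the exact worst-case error map and the optimal constant $(2n-1)^2$.
3. We show that a relative change of at most $1/(4(2n-1)^2)$ between two iterates certifies near-optimality (Theorem 2). For $n\ge3$, a change below $(\ln n)^2/n^2$ does not (Proposition 1).

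Some ideas are borrowed. The use of a family of resolvent inequalities followed by extrapolation was suggested by the work of Nazarov, Pisier, Treil and Volberg [13] on the vector Carleson embedding. The polynomials in Lemma 3 are of the classical Chebyshev–Markov type; see [1]. The sum $\sigma_1+2\sigma_2+\dots+2\sigma_n$ in Theorem 1 resembles the model reduction bound of Enns [3] and Glover [5], and widely separated time scales are the standard way to show that their bound is tight. No theorem from these four papers is needed in the proofs.

The paper is organized as follows. Section 2 recalls the SLQR problem and off-line PI. Section 3 proves the one-step bound and the stopping rule. Section 4 constructs the extremal examples, and Section 5 concludes.

Notations: $A'$: the transpose of $A$; $P\succ0$ ($P\succeq0$): $P$ is symmetric positive definite (semidefinite); $\mathcal E$: expectation; $\mathrm i$: the imaginary unit; $\kappa_n:=(2n-1)^2$. Empty sums are $0$ and empty products are $1$.

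## 2 Problem formulation and preliminaries

### 2.1 SLQR problem

Consider the system
$$x_{k+1}=Ax_k+Bu_k+\sum_{\nu=1}^q(C_\nu x_k+D_\nu u_k)w_k^\nu,\qquad x_0=z\in\mathbb R^n, \tag{2}$$
where $u_k\in\mathbb R^m$, $q\ge0$, and the $w_k^\nu$ are independent with mean $0$ and variance $1$. The model of [9] is $q=1$, and its extension to several noises is noted in [9, Remark 1]. Under the feedback $u_k=Fx_k$ the cost is
$$J(z,F)=\mathcal E\sum_{k=0}^\infty(x_k'Qx_k+u_k'Ru_k).$$
The gain $F$ is called stabilizing if $\mathcal E\|x_k\|^2\to0$ for every $z$.

**Assumption 1.**

1. $Q\succeq0$ and $R\succ0$.
2. A stabilizing gain exists.
3. The system is exactly observable: if $u\equiv0$ and $Qx_k=0$ almost surely for all $k$, then $z=0$.

The last condition holds whenever $Q\succ0$. Write $(A_0,B_0)=(A,B)$ and $(A_\nu,B_\nu)=(C_\nu,D_\nu)$ for $\nu\ge1$, and set
$$L_F=Q+F'RF,\qquad \mathcal W_F(Y)=\sum_{\nu=0}^q(A_\nu+B_\nu F)'Y(A_\nu+B_\nu F).$$
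A gain is stabilizing if and only if $\mathcal W_F$ has spectral radius less than $1$. In that case
$$\mathcal G_F:=(\mathrm{id}-\mathcal W_F)^{-1}=\sum_{k\ge0}\mathcal W_F^k$$
preserves the order $\preceq$, and $J(z,F)=z'P_Fz$ with $P_F=\mathcal G_F(L_F)$.

### 2.2 Off-line PI and its relative error

For $P\succeq0$, let $\Gamma(P)$ be the unique solution $F$ of
$$RF+\sum_{\nu=0}^qB_\nu'P(A_\nu+B_\nu F)=0. \tag{3}$$
By completion of squares, this gain minimizes $L_F+\mathcal W_F(P)$ in the order $\preceq$. Starting from a stabilizing $F^{(0)}$, off-line PI is
$$P^{(i)}=P_{F^{(i)}},\qquad F^{(i+1)}=\Gamma(P^{(i)}). \tag{4}$$

The following facts are standard; see [8, 15] and [9, Lemmas 1, 3 and 4].

**Lemma 1.**

(a) If $Q\succ0$ and some $P\succ0$ satisfies $P=L_F+\mathcal W_F(P)$, then $F$ is stabilizing.

(b) Under Assumption 1, there is a stabilizing gain $F^*$ such that $P^*:=P_{F^*}\succ0$ and $L_F+\mathcal W_F(P^*)\succeq P^*$ for every $F$. In particular, $P_F\succeq P^*$ for every stabilizing $F$.

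(c) Under Assumption 1, all the gains in (4) are stabilizing.

**Definition 1.** A matrix $P\succ0$ is admissible if $F=\Gamma(P)$ is stabilizing and
$$\Delta:=P-L_F-\mathcal W_F(P)\succeq0.$$
Its successor is $P^+:=P_F$.

Every $P^{(i)}$ is admissible, with successor $P^{(i+1)}$. For any admissible $P$,
$$P-P^+=\mathcal G_F(\Delta), \tag{5}$$
so $P\succeq P^+\succeq P^*$. We may therefore write the eigenvalues of $(P^*)^{-1}P$ as
$$\cosh^2\sigma_1,\dots,\cosh^2\sigma_n,\qquad \sigma_1\ge\dots\ge\sigma_n\ge0,$$
and we call $(\sigma_1,\dots,\sigma_n)$ the error spectrum of $P$. The relative error of $P$ is
$$\eta(P):=\max_{z\ne0}\frac{z'(P-P^*)z}{z'Pz}=\tanh^2\sigma_1\in[0,1).$$
Along (4), we write
$$\eta_i=\eta(P^{(i)}),\qquad \delta_i=\max_{z\ne0}\frac{z'(P^{(i)}-P^{(i+1)})z}{z'P^{(i)}z}.$$
These quantities do not depend on the state coordinates or on the unit of cost. They satisfy $\eta_i-\eta_{i+1}\le\delta_i\le\eta_i$.

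## 3 Worst-case analysis of off-line PI

Assumption 1 is in force throughout this section. We first derive two matrix inequalities. We then combine them with weights obtained from a scalar extremal problem.

### 3.1 Two matrix inequalities

Let $P$ be admissible and $F=\Gamma(P)$. Abbreviate $L=L_F$ and $\mathcal W=\mathcal W_F$. Choose state coordinates in which
$$P=I,\qquad P^*=(I+E)^{-1},\qquad E=\operatorname{diag}(e_1,\dots,e_n),\qquad e_j=\sinh^2\sigma_j. \tag{6}$$

**Lemma 2.** In the coordinates (6),
$$E-\mathcal W(E)\preceq\Delta+E\Delta+\Delta E. \tag{7}$$
Moreover, for $0<a<1$, $G_a=(aI+E)^{-1}$ and $Y_a=EG_a$,
$$Y_a-\mathcal W(Y_a)\succeq\Delta+a(1-a)G_a\Delta G_a. \tag{8}$$

**Proof.** Let $K$ be the block column with blocks
$$Q^{1/2},\quad R^{1/2}F,\quad A_0+B_0F,\quad\dots,\quad A_q+B_qF,$$
and let $K_*$ be the same column for $F^*$. For a scalar $t$ and a symmetric $Y$, put $[t;Y]=\operatorname{diag}(tI_n,tI_m,Y,\dots,Y)$, so that $K'[t;Y]K=tL+\mathcal W(Y)$. Equation (3) gives $K'(K_*-K)=0$. Together with Lemma 1(b), this yields
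$$K'K=K'K_*=I-\Delta,\qquad K_*'[1;P^*]K_*=P^*\preceq K'[1;P^*]K. \tag{9}$$
We use twice the elementary inequality
$$K'Z^{-1}K\succeq K'V+V'K-V'ZV\qquad(Z\succ0). \tag{10}$$

**Step 1:** Take $Z=[1;P^*]$ and $V=K_*(I+E)$. By (9) and (10),
$$L+\mathcal W(I+E)\succeq I+E-\Delta(I+E)-(I+E)\Delta.$$
Subtracting $L+\mathcal W(I)=I-\Delta$ gives (7).

**Step 2:** Let $M=I-(1-a)P^*\succ0$, so that $M^{-1}=I+(1-a)G_a$. Take $Z=[a;M]=I-(1-a)[1;P^*]$ and $V=KM^{-1}$. By (9), $K'ZK\preceq M-\Delta$. Hence (10) gives
$$a^{-1}L+\mathcal W(M^{-1})\succeq M^{-1}-\Delta+(M^{-1}-I)\Delta(M^{-1}-I).$$
Subtract $L+\mathcal W(I)=I-\Delta$ and multiply by $a/(1-a)$ to obtain
$$L+a\mathcal W(G_a)-aG_a\succeq a(1-a)G_a\Delta G_a.$$
Since $Y_a=I-aG_a$ and $I-\mathcal W(I)=L+\Delta$, this is (8). $\blacksquare$

### 3.2 An extremal scalar inequality

The right-hand side of (7) is not bounded by a multiple of $\Delta$, because $E$ and $\Delta$ need not commute. The next lemma shows that it becomes so after $n-1$ instances of (8) are subtracted.

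**Lemma 3.** Let $\sigma_1,\dots,\sigma_n>0$, and put
$$s_j=\sinh^2\sigma_j,\qquad y=\sigma_1+2\sum_{j=2}^n\sigma_j,\qquad c=\cosh^2y.$$
There exist $\beta>0$, and $a_l\in(0,1)$ and $v_l>0$ for $l=1,\dots,n-1$, with the following two properties.

(a) $\displaystyle 1-\sum_l\frac{v_l}{a_l+s_1}=\frac{\beta}{c+s_1}$.

(b) For all $\xi\in\mathbb R^n$ and all $e_j\in[0,s_j]$, the sums $S_0=\sum_j\xi_j$ and $S_1=\sum_je_j\xi_j$ satisfy
$$S_0^2+2S_0S_1\le\beta S_0^2+\sum_lv_l\Big[S_0^2+a_l(1-a_l)\Big(\sum_j\frac{\xi_j}{a_l+e_j}\Big)^2\Big]. \tag{11}$$

**Proof.** **Step 1: A polynomial identity.** For real $\theta$, set $a=\sin^2\theta$ and
$$T(\theta)=\cosh(y-\mathrm i\theta)\,\sinh(\sigma_1+\mathrm i\theta)\prod_{j=2}^n\sinh^2(\sigma_j+\mathrm i\theta).$$
Expanding the $2n$ factors gives $T=\sum_{k=-n}^nt_k\exp(2\mathrm ik\theta)$ with real $t_k$. By the choice of $y$, we have $t_n=4^{-n}$ and $t_{-n}=-4^{-n}$.

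Recall that $\cos2k\theta$ is a polynomial of degree $k$ in $a$. Also, $\sin2k\theta/(\sin\theta\cos\theta)$ is a polynomial of degree $k-1$ in $a$ with leading coefficient $2(-4)^{k-1}$. Therefore
$$\operatorname{Re}T=r(a),\qquad \operatorname{Im}T=(-1)^{n-1}\sin\theta\cos\theta\;p_*(a),$$
where $\deg r\le n-1$ and $p_*$ is monic of degree $n-1$.

We have $|\sinh(\sigma_j+\mathrm i\theta)|^2=a+s_j$ and $|\cosh(y-\mathrm i\theta)|^2=c-a$. With $\Omega(a)=\prod_{j=1}^n(a+s_j)$, computing $|T|^2$ gives the polynomial identity
$$r(a)^2+a(1-a)p_*(a)^2=(c-a)\frac{\Omega(a)^2}{a+s_1}. \tag{12}$$
Let $b_*$ be the coefficient of $a^{n-2}$ in $p_*$, with $b_*=0$ if $n=1$. Comparing the coefficients of $a^{2n-1}$ in (12) yields
$$1+2\sum_js_j=c+s_1+2b_*. \tag{13}$$

**Step 2: Nodes and weights.** As $\theta$ runs from $0$ to $\pi/2$, the argument of each $\sinh(\sigma_j+\mathrm i\theta)$ runs from $0$ to $\pi/2$. That of $\cosh(y-\mathrm i\theta)$ runs from $0$ to $-\pi/2$. Thus a continuous argument of $T$ runs from $0$ to $(n-1)\pi$.

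Let $\theta_l$ be the first point where this argument equals $(l-\frac12)\pi$, and put $a_l=\sin^2\theta_l$. Then
$$0<a_1<\dots<a_{n-1}<1,\qquad r(a_l)=0,\qquad \operatorname{sign}p_*(a_l)=(-1)^{n-l}.$$
Since $r(0)=T(0)>0$, the polynomial $r$ is a nonzero multiple of $r_0(a)=\prod_l(a-a_l)$. The number $\frac{dr_0}{da}(a_l)$ has sign $(-1)^{n-1-l}$. Hence
$$\gamma_l:=-\frac{p_*(a_l)}{\frac{dr_0}{da}(a_l)}>0,\qquad \frac{p_*(a)}{r_0(a)}=1-\sum_l\frac{\gamma_l}{a-a_l}.$$

For $a\ge c>1$, identity (12) gives $a(a-1)p_*(a)^2\ge r(a)^2>0$. So the monic polynomial $p_*$ has no zero on $[c,\infty)$, and $p_*(c)>0$. Define
$$v_l=\gamma_l\frac{a_l+s_1}{c-a_l}>0,\qquad \beta=(c+s_1)\Big(1-\sum_l\frac{\gamma_l}{c-a_l}\Big)=(c+s_1)\frac{p_*(c)}{r_0(c)}>0.$$
Property (a) is immediate, and so is
$$\beta+\sum_lv_l=c+s_1-\sum_l\gamma_l. \tag{14}$$

**Step 3: Proof of (b).** Write
$$\sum_j\frac{\xi_j}{a+e_j}=\frac{p(a)}{\prod_j(a+e_j)}.$$
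The coefficients of $a^{n-1}$ and $a^{n-2}$ in $p$ are $S_0$ and $b=S_0\sum_je_j-S_1$, respectively. From $e_j\le s_j$ and (13),
$$S_0^2+2S_0S_1=\Big(1+2\sum_je_j\Big)S_0^2-2S_0b\le(c+s_1)S_0^2-2S_0(b-S_0b_*).$$
The polynomial $p-S_0p_*$ has degree at most $n-2$. Put $z_l=p(a_l)/p_*(a_l)$. Lagrange interpolation at the $a_l$ gives the coefficient of $a^{n-2}$ as
$$b-S_0b_*=-\sum_l\gamma_l(z_l-S_0).$$
Using $2S_0(z_l-S_0)\le z_l^2-S_0^2$ and (14), we obtain
$$S_0^2+2S_0S_1\le\Big(\beta+\sum_lv_l\Big)S_0^2+\sum_l\gamma_lz_l^2.$$
Finally, (12) at $a=a_l$ shows that
$$\gamma_lz_l^2=v_la_l(1-a_l)\frac{p(a_l)^2}{\Omega(a_l)^2}\le v_la_l(1-a_l)\frac{p(a_l)^2}{\prod_j(a_l+e_j)^2}.$$
This proves (11). $\blacksquare$

### 3.3 The one-step bound and a stopping rule

Define the continuous increasing function
$$\varphi_n(\eta)=\eta\tanh^2\big((2n-1)\operatorname{artanh}\sqrt\eta\big),\qquad0\le\eta<1.$$

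**Theorem 1.** Let Assumption 1 hold, and let $P$ be admissible with error spectrum $(\sigma_1,\dots,\sigma_n)$. Then
$$\eta(P^+)\le\tanh^2\sigma_1\cdot\tanh^2(\sigma_1+2\sigma_2+\dots+2\sigma_n)\le\varphi_n(\eta(P))\le\kappa_n\,\eta(P)^2. \tag{15}$$
In particular, from every stabilizing initial gain and for every $i\ge0$,
$$\eta_{i+1}\le\varphi_n(\eta_i)\le(2n-1)^2\eta_i^2.$$

**Proof.** Use the coordinates (6). We replace the $\sigma_j$ by slightly larger positive numbers, keeping their order, so that $0\le e_j\le s_j=\sinh^2\sigma_j$. The first inequality in (15) for the original values will follow by continuity. Take $a_l,v_l,\beta$ from Lemma 3, and set
$$\psi(e)=e-\sum_l\frac{v_le}{a_l+e},\qquad \chi(e)=e-\frac{(1+e)\psi(e)}{\beta}.$$

**Step 1:** By Lemma 2,
$$\psi(E)-\mathcal W(\psi(E))\preceq\Delta+E\Delta+\Delta E-\sum_lv_l\big[\Delta+a_l(1-a_l)G_{a_l}\Delta G_{a_l}\big].$$
We claim that the right-hand side is at most $\beta\Delta$. Both sides of this claim are linear in $\Delta\succeq0$, so it suffices to treat $\Delta=dd'$. Testing on a vector $x$ then gives exactly (11), with $\xi_j=d_jx_j$.

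Applying $\mathcal G_F$ and using (5), we get $\psi(E)\preceq\beta(I-P^+)$. Equivalently,
$$P^+\preceq(I+\chi(E))P^*, \tag{16}$$
where both factors on the right are diagonal.

**Step 2:** Differentiation gives
$$\beta\frac{d\chi}{de}=\beta-(1+2e)+\sum_lv_l\Big[1+\frac{a_l(1-a_l)}{(a_l+e)^2}\Big].$$
This is nonnegative on $[0,s_1]$, by (11) with $\xi=(1,0,\dots,0)$. Hence (16) implies $P^+\preceq(1+\chi(s_1))P^*$. By Lemma 3(a),
$$1+\chi(s_1)=(1+s_1)\Big(1-\frac{s_1}{c+s_1}\Big)=\frac{(1+s_1)c}{c+s_1}.$$
Therefore
$$\eta(P^+)\le1-\frac{c+s_1}{(1+s_1)c}=\frac{s_1}{1+s_1}\cdot\frac{c-1}{c}=\tanh^2\sigma_1\tanh^2y.$$
The remaining inequalities in (15) follow from $\sigma_j\le\sigma_1$ and $\tanh((2n-1)\sigma)\le(2n-1)\tanh\sigma$. $\blacksquare$

**Remark 1.** The dual variable of the primal-dual algorithm in [9] is the Q-function matrix
$$X^i=\operatorname{diag}(Q,R)+\sum_\nu[A_\nu\ B_\nu]'P^{(i)}[A_\nu\ B_\nu].$$
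Let $X^*$ be the same matrix for $P^*$. Then $0\preceq X^i-X^*\preceq\eta_iX^i$, so Theorem 1 also controls the Q-function. Moreover, $P^{(i)}=[I\ \ (F^{(i)})']\,X^i\,[I\ \ (F^{(i)})']'$. Hence $\delta_i$ can be computed from the iterates, without any model.

The next theorem is a plant-independent form of (1).

**Theorem 2.** Let Assumption 1 hold. If $\delta_i\le1/(4\kappa_n)$, then
$$\eta_i\le\frac{2\delta_i}{1+\sqrt{1-4\kappa_n\delta_i}},\qquad \delta_{i+1}\le\eta_{i+1}\le\frac{4\kappa_n\delta_i^2}{\big(1+\sqrt{1-4\kappa_n\delta_i}\big)^2}. \tag{17}$$

**Proof.** Let $P=P^{(i)}$ and $F=F^{(i+1)}$, and let $\Delta$ be as in Definition 1. For $t\ge0$, replace $Q$ by $Q+t\Delta$. Assumption 1 still holds. Let $P_t^*$ be the optimal value matrix of the new problem.

For each $z$, the function $t\mapsto z'P_t^*z$ is a minimum of nondecreasing affine functions, one for each stabilizing gain. It is therefore concave, nondecreasing and upper semicontinuous on $[0,\infty)$, and hence continuous. At $t=1$, the matrix $P$ is the value of $F$, and $L_{\tilde F}+\Delta+\mathcal W_{\tilde F}(P)\succeq P$ for every $\tilde F$. Thus $P_1^*=P$.

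For $t\in[0,1]$, the matrix $P$ is admissible for the new problem. Its successor is $P_t^+=P-(1-t)\mathcal G_F(\Delta)$. Let $h(t)$ be the relative error of $P$ in that problem. Then $h$ is continuous, $h(1)=0$ and $h(0)=\eta_i$. By Theorem 1,
$$P_t^+-P_t^*\preceq\kappa_nh(t)^2P_t^+\preceq\kappa_nh(t)^2P.$$
Adding $P-P_t^+\preceq(1-t)\delta_iP$ gives
$$h(t)-\kappa_nh(t)^2\le(1-t)\delta_i.$$
For $t>0$ the right-hand side is less than $1/(4\kappa_n)$, so $h(t)\ne1/(2\kappa_n)$. By continuity, $h(0)\le1/(2\kappa_n)$. Thus $\eta_i$ is at most the smaller root of $h-\kappa_nh^2=\delta_i$, which is the first bound in (17). The second follows from Theorem 1. $\blacksquare$

## 4 Extremal examples

This section shows that the bounds above cannot be improved. For small $\varepsilon>0$, put $\tau_j=\varepsilon^j$ and
$$\hat A=I+\operatorname{diag}(\tau_1,\dots,\tau_n),\qquad \hat B=\big(\sqrt{2\tau_1},\dots,\sqrt{2\tau_n}\big)'.$$
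Fix any angle $\omega$, and consider (2) with $m=q=1$ and
$$[A\ B]=\cos\omega\,[\hat A\ \hat B],\qquad[C_1\ D_1]=\sin\omega\,[\hat A\ \hat B],\qquad Q=\varepsilon^{n+1}I,\qquad R=1. \tag{18}$$
The operators $\mathcal W_F$ and $\Gamma$ are those of the noise-free pair $(\hat A,\hat B)$, whatever $\omega$ is. So the example covers noise-free systems as well as systems with substantial state- and control-dependent noise.

**Theorem 3.** Let $\zeta_0=0$ and $\zeta_1,\dots,\zeta_n\in(-1,1)$. For all small $\varepsilon$, system (18) satisfies Assumption 1 and has a stabilizing gain $F^{(0)}$ with the following property. As $\varepsilon\to0$, we have $P^*\to I$ and, for each fixed $i\ge0$,
$$P^{(i)}\to\operatorname{diag}\Big(\frac1{1-\rho_{i,1}^2},\dots,\frac1{1-\rho_{i,n}^2}\Big),\qquad \rho_{i,j}=\frac{\zeta_j^{2^i}-\zeta_{j-1}^{2^i}}{1-\zeta_j^{2^i}\zeta_{j-1}^{2^i}}. \tag{19}$$

**Proof.** **Step 1: Scaling.** Write a gain and a symmetric matrix as
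$$F=-\big(\sqrt{2\tau_1}f_1,\dots,\sqrt{2\tau_n}f_n\big),\qquad P_{jl}=P_{lj}=\sqrt{\tau_l/\tau_j}\;\pi_{jl}\quad(j\le l).$$
Put $g_l=\sum_{j\le l}\pi_{jl}$. For bounded $f$ and $\pi$,
$$(P\hat B)_l=\sqrt{2\tau_l}\,\big(g_l+O(\varepsilon)\big). \tag{20}$$
The matrix $H=\hat A+\hat BF-I$ has entries $H_{jl}=O(\sqrt{\tau_j\tau_l})$. Hence $(H'PH)_{jl}=O(\varepsilon\sqrt{\tau_j\tau_l})$.

The evaluation equation $P=L_F+\mathcal W_F(P)$ reads
$$H'P+PH+H'PH+F'F+Q=0.$$
Divide its $(j,l)$ entry by $\sqrt{\tau_j\tau_l}$. The result is a square linear system for $\pi$, whose coefficients are continuous in $(\varepsilon,f)$ up to $\varepsilon=0$. At $\varepsilon=0$ it is
$$\pi_{jl}=2(f_jg_l+g_jf_l-f_jf_l)\quad(j<l),\qquad \pi_{ll}=2f_lg_l-f_l^2. \tag{21}$$

**Step 2: Solving the limit system.** Set
$$\alpha_l=1-2\sum_{j\le l}f_j,\qquad \alpha_l^+=1-2\sum_{j\le l}g_j,\qquad \alpha_0=\alpha_0^+=1.$$
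Suppose that $\alpha_l$ has sign $(-1)^l$ for each $l$. Summing (21) over $j\le l$ gives
$$\alpha_lg_l=(\alpha_{l-1}-\alpha_{l-1}^+)f_l-f_l^2.$$
Substituting $2f_l=\alpha_{l-1}-\alpha_l$ and $2g_l=\alpha_{l-1}^+-\alpha_l^+$ turns this into
$$2\alpha_l\alpha_l^+-\alpha_l^2=2\alpha_{l-1}\alpha_{l-1}^+-\alpha_{l-1}^2.$$
The common value is $1$. Hence
$$\alpha_l^+=\frac12\Big(\alpha_l+\frac1{\alpha_l}\Big),\qquad \pi_{ll}=-\frac{(\alpha_{l-1}-\alpha_l)^2}{4\alpha_{l-1}\alpha_l}>0. \tag{22}$$
Conversely, the $g$ defined by (22) and the $\pi$ defined by (21) satisfy $g_l=\sum_{j\le l}\pi_{jl}$. So the limit system has exactly one solution, and its matrix is invertible.

**Step 3: Passing to the limit.** Let the scaled entries of a family of gains converge to such an $f$. By Steps 1 and 2, the evaluation equation has a solution $P$ that tends to $\operatorname{diag}(\pi_{11},\dots,\pi_{nn})\succ0$. By Lemma 1(a), the gains are stabilizing for small $\varepsilon$, so Assumption 1 holds.

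The updated gain is $-(1+\hat B'P\hat B)^{-1}\hat B'P\hat A$. By (20), its scaled entries converge to $g$. Thus, in the limit, one step of PI replaces $\alpha$ by $\alpha^+$, which has the same signs.

Choose $F^{(0)}$ so that $\alpha_l=(-1)^l(1+\zeta_l)/(1-\zeta_l)$. In these variables, (22) replaces each $\zeta_l$ by $\zeta_l^2$, and $\pi_{ll}=1/(1-\rho_{0,l}^2)$. Induction on $i$ gives (19).

It remains to find the limit of $P^*$, which does not depend on $\zeta$. For $\zeta=0$, both $P^{(0)}$ and $P^{(1)}$ tend to $I$, so $\delta_0\to0$. Theorem 2 gives $\eta_0\to0$, and therefore $P^*\to I$. $\blacksquare$

**Theorem 4.** Fix $n\ge1$ and $i\ge0$.

(a) For any $\sigma_1\ge\dots\ge\sigma_n\ge0$, there are initial gains for (18) such that, as $\varepsilon\to0$, the error spectrum of $P^{(i)}$ tends to $(\sigma_1,\dots,\sigma_n)$ and
$$\eta_{i+1}\to\tanh^2\sigma_1\cdot\tanh^2(\sigma_1+2\sigma_2+\dots+2\sigma_n).$$

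(b) For every $\eta\in(0,1)$,
$$\sup\{\eta_{i+1}:\eta_i\le\eta\}=\varphi_n(\eta).$$
The supremum is over all systems with $n$ states that satisfy Assumption 1, and over all stabilizing initial gains. It is unchanged if we require $m=1$ and $Q\succ0$, with or without noise.

(c) The supremum of $\eta_{i+1}/\eta_i^2$ over the same class is $(2n-1)^2$. Likewise, no smaller constant can bound $\delta_{i+1}/\delta_i^2$, even if $\delta_i$ is required to be arbitrarily small.

**Proof.** Choose $\zeta_j\ge0$ with
$$\zeta_j^{2^i}=\tanh(\sigma_{n-j+1}+\dots+\sigma_n).$$
The subtraction formula for $\tanh$ gives $\rho_{i,j}=\tanh\sigma_{n-j+1}$. By (19), the error spectrum of $P^{(i)}$ has the required limit. With $s=\zeta_n^{2^i}$ and $t=\zeta_{n-1}^{2^i}$,
$$\rho_{i+1,n}=\frac{s-t}{1-st}\cdot\frac{s+t}{1+st}=\tanh\sigma_1\cdot\tanh(\sigma_1+2\sigma_2+\dots+2\sigma_n).$$
Hence $\liminf\eta_{i+1}\ge\rho_{i+1,n}^2$. Theorem 1 gives the matching upper bound, which proves (a).

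For (b), take all $\sigma_j$ equal to $\operatorname{artanh}\sqrt{\tilde\eta}$ with $\tilde\eta<\eta$. Let $\varepsilon\to0$ and then $\tilde\eta\to\eta$. The upper bound is again Theorem 1.

For (c), note that $\varphi_n(\eta)/\eta^2\to\kappa_n$ as $\eta\to0$. Moreover,
$$\frac{\delta_{i+1}}{\delta_i^2}\ge\frac{\eta_{i+1}-\eta_{i+2}}{\eta_i^2}\ge\frac{\eta_{i+1}}{\eta_i^2}\,(1-\kappa_n\eta_{i+1}),$$
and the right-hand side approaches $\kappa_n$ along the same examples. $\blacksquare$

**Remark 2.** The function $\varphi_n$ is rational. For instance, $\varphi_1(\eta)=\eta^2$ and $\varphi_2(\eta)=\eta^2(3+\eta)^2/(1+3\eta)^2$. By Theorem 4(b), one step is guaranteed to bring the error from $\eta$ down to $\eta/2$ if and only if
$$\eta\le\tanh^2\frac{\ln(1+\sqrt2)}{2n-1}.$$
The right-hand side is about $0.194/n^2$ for large $n$. The table gives the exact worst case, rounded, after one step from an error of one percent.

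| $n$ | 1 | 2 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| $\varphi_n(0.01)$ | 0.000100 | 0.000854 | 0.00515 | 0.00915 | 0.00998 |

**Remark 3.** The loss of order $n^2$ persists over several steps. Take $\zeta_j=\tanh(j\sigma)$ in (19), and let $\varepsilon\to0$ and then $\sigma\to0$. For each fixed $k$,
$$\liminf\frac{\eta_k}{\eta_0^{2^k}}\ge\big(n^{2^k}-(n-1)^{2^k}\big)^2\ge n^{2(2^k-1)}.$$
Theorem 1 bounds the same ratio above by $(2n-1)^{2(2^k-1)}$.

Finally, the threshold in Theorem 2 cannot be raised by more than a factor of order $\ln^2n$.

**Proposition 1.** For every $n\ge3$, there are a system of the form (18) and a stabilizing initial gain such that $\delta_0<(\ln n)^2/n^2$ but $\eta_1>4/9$.

**Proof.** Let $\sigma=\ln n/(2n-2)$ and $\bar\sigma=\ln(1+\sqrt2)$, so that $\tanh^2\bar\sigma=1/2$. Take
$$\zeta_j=\tanh(j\sigma)\quad(j<n),\qquad \zeta_n=\tanh\big((n-1)\sigma+\bar\sigma\big).$$
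By (19),
$$\delta_0\to\max_j\frac{\rho_{0,j}^2-\rho_{1,j}^2}{1-\rho_{1,j}^2}.$$
For $j<n$, the quotient is at most $\rho_{0,j}^2=\tanh^2\sigma<(\ln n)^2/n^2$.

For $j=n$, we have $\rho_{0,n}^2=1/2$ and $\rho_{1,n}^2=\frac12\tanh^2y$, where $y=\bar\sigma+\ln n$. The quotient is therefore at most
$$1-\tanh^2y\le4\exp(-2y)<1/n^2<(\ln n)^2/n^2.$$
Also $\rho_{1,n}^2>\frac12(1-n^{-2})\ge4/9$. Both assertions follow for small $\varepsilon$. $\blacksquare$

## 5 Conclusion

For the SLQR problem under stabilizability and exact observability, the worst relative error after one exact step of PI has been shown to equal $\varphi_n(\eta)$. This settles how far the quadratic estimate (1) can be made independent of the plant. The optimal constant for the relative error is $(2n-1)^2$, and it does not depend on the number of inputs or noises. The same analysis yields a model-free stopping rule for the primal-dual algorithm with exact dual updates.

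Some questions are not settled here. The exact worst case over $k\ge2$ steps is only bracketed in Remark 3. The extremal systems have widely separated time scales, so a smaller constant may hold when the conditioning is bounded. We have also not treated errors in policy evaluation, or systems that are only exactly detectable.

## References

[1] Borwein, P., Erdélyi, T., & Zhang, J. (1994). Chebyshev polynomials and Markov–Bernstein type inequalities for rational spaces. *Journal of the London Mathematical Society*, 50(3), 501–519.

[2] Damm, T., & Hinrichsen, D. (2001). Newton's method for a rational matrix equation occurring in stochastic control. *Linear Algebra and its Applications*, 332–334, 81–109.

[3] Enns, D. F. (1984). Model reduction with balanced realizations: An error bound and a frequency weighted generalization. In *Proceedings of the 23rd IEEE Conference on Decision and Control*, 127–132.

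[4] Fazel, M., Ge, R., Kakade, S. M., & Mesbahi, M. (2018). Global convergence of policy gradient methods for the linear quadratic regulator. In *International Conference on Machine Learning*, 1467–1476.

[5] Glover, K. (1984). All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *International Journal of Control*, 39(6), 1115–1193.

[6] Gravell, B., Shames, I., & Summers, T. (2020). Approximate midpoint policy iteration for linear quadratic control. arXiv:2011.14212.

[7] Hewer, G. A. (1971). An iterative technique for the computation of the steady state gains for the discrete optimal regulator. *IEEE Transactions on Automatic Control*, 16(4), 382–384.

[8] Huang, Y., Zhang, W., & Zhang, H. (2008). Infinite horizon linear quadratic optimal control for discrete-time stochastic systems. *Asian Journal of Control*, 10(5), 608–615.

[9] Jiang, X., & Zhang, W. (2025). Learning-based primal-dual optimal control of discrete-time stochastic systems with multiplicative noise. arXiv:2506.02613.

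[10] Kleinman, D. L. (1968). On an iterative technique for Riccati equation computations. *IEEE Transactions on Automatic Control*, 13(1), 114–115.

[11] Krauth, K., Tu, S., & Recht, B. (2019). Finite-time analysis of approximate policy iteration for the linear quadratic regulator. arXiv:1905.12842.

[12] Lee, D., & Hu, J. (2019). Primal-dual Q-learning framework for LQR design. *IEEE Transactions on Automatic Control*, 64(9), 3756–3763.

[13] Nazarov, F., Pisier, G., Treil, S., & Volberg, A. (2002). Sharp estimates in vector Carleson imbedding theorem and for vector paraproducts. *Journal für die reine und angewandte Mathematik*, 542, 147–171.

[14] Rodríguez, C., Sosa, V., & Becerril, J. (2026). Inexact policy iteration for the undiscounted LQR: Explicit constants, error floors, and a certified value-to-policy switching rule. arXiv:2612.16097.

[15] Zhang, W., Xie, L., & Chen, B. S. (2017). *Stochastic $H_2/H_\infty$ Control: A Nash Game Approach*. CRC Press.
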